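\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{example}{Example}

\newcommand{\coll}{\mathcal{X}}
\newcommand{\ma}{\mathcal{A}}
\newcommand{\Acc}{\mathcal{A}_{\mathrm{acc}}}
\newcommand{\lang}[1]{\mathsf{L}_{#1}}
\newcommand{\dup}{\mu_{\mathrm{up}}}
\newcommand{\dlow}{\mu_{\mathrm{low}}}
\newcommand{\Ex}{\mathbb{E}}

\title{The Optimal Upper Density of Randomized Language Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{language generation in the limit}, an adversary lists the strings of an unknown language $K$ from a countable collection, and an algorithm must eventually output only strings of $K$ that have not yet been listed. Kleinberg and Wei proposed measuring the breadth of such an algorithm by the lower and upper density of its outputs in $K$. For deterministic algorithms, the best guarantee is $1/2$ under either measure. For randomized algorithms facing an oblivious adversary, one who does not see the random bits, Cai, Li, Shen, Wang, and Zhang showed that the best lower density is $1-1/e\approx 0.632$.

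We prove that the best upper density against an oblivious adversary is exactly $e^{-1/e}\approx 0.692$, so randomization separates the two measures. The limit comes from a single example. If the adversary's $t$-th string is chosen uniformly from the unlisted strings among the first $\lceil et\rceil$ strings of $K$, then any algorithm almost surely has upper density at most $e^{-1/e}$, even if it knows $K$. Conversely, for every countable collection we give an algorithm that generates in the limit and reaches $e^{-1/e}$ almost surely on every fixed enumeration. The number of random bits it uses can grow arbitrarily slowly. With $C$ outputs per step, the optimal constant is $e^{-1/(eC)}$. The analysis turns the choice of a good prefix of $K$ into a growth process in the plane, which we control with an area inequality.
\end{abstract}

\tableofcontents

\section{Introduction}

A language model is trained on a finite sample of text and is then expected to produce text that is both correct and new. One way to study this task without reference to any architecture goes back to the work of Gold and Angluin on learning from positive examples \cite{Ang80,Gol67}. There is a countable collection $\coll=\{\lang1,\lang2,\dots\}$ of infinite languages, and an adversary picks one of them, $K$, and lists its strings one per step. Gold and Angluin asked for an algorithm that eventually names $K$, and they found that one exists only for special collections. Kleinberg and Mullainathan \cite{KM24} asked instead for an algorithm that eventually outputs only unlisted strings of $K$. They proved that this goal, \emph{generation in the limit}, can be met for every countable collection. We call their setting the \emph{KM model}.

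An algorithm can meet this goal while visiting a very small part of $K$. To quantify how much of the language is covered, Kleinberg and Wei \cite{KW25} considered the fraction of the first $N$ strings of $K$ that the algorithm ever generates. The $\liminf$ of this fraction is the \emph{lower density} of the outputs, and the $\limsup$ is the \emph{upper density}. They showed that generation in the limit is always compatible with lower density $1/8$, and with upper density arbitrarily close to $1/2$. In this paper we determine how far the second of these guarantees can be improved by randomization.

\subsection{Breadth as a race against the adversary}\label{sec:race}

The algorithm gets credit for a string only if it produces the string before the adversary does. This limits its breadth even when $K$ is known. Suppose the adversary always lists the earliest string of $K$ that neither player has produced, except on a sparse set of steps in which it catches up on the algorithm's outputs. It then wins at least about half of every long prefix of $K$, and so both densities are at most $1/2$ \cite{KW25}. Kleinberg and Wei later showed that lower density $1/2$ can always be achieved \cite{KW26a}. For deterministic algorithms, then, the two measures have the same optimal value.

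This adversary needs to know what the algorithm has produced. A training corpus, however, is usually assembled before anyone samples from the model. It is therefore natural to let the algorithm use random bits and to make the adversary \emph{oblivious}: it knows the algorithm, but it must fix its enumeration without seeing the bits. Cai, Li, Shen, Wang, and Zhang \cite{CLSWZ26} showed that the optimal lower density then rises to $1-1/e$. Their algorithm builds on the Ranking algorithm for online matching \cite{KVV90}, which is asymptotically optimal for the race on a single finite set of strings.

\subsection{The question for upper density}

To keep the lower density small, the adversary only has to do well on infinitely many prefixes, and it may choose which ones. For instance, it can cut $K$ at rapidly increasing positions $N_1\ll N_2\ll\cdots$ and list each piece in random order. This holds the algorithm to about $1-1/e$ at the positions $N_j$. But consider a position $N$ with $N_j\ll N\ll N_{j+1}$. During the first $N$ steps the adversary touches only $o(N)$ of the first $N$ strings, so an algorithm that always takes the earliest available string wins almost all of them. Its upper density on this enumeration is $1$.

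To keep the upper density small, the adversary must instead defend all long prefixes with the same sequence of moves, while the algorithm may choose where to attack. The problem is thus no longer a race on one finite set.

\medskip
\noindent\textbf{Question ($\ast$)}
\begin{quote}
\emph{What is the largest upper density that a randomized algorithm can guarantee against an oblivious adversary, while still generating in the limit?}
\end{quote}

The result of \cite{CLSWZ26} shows that the answer is at least $1-1/e$. To our knowledge, no better guarantee and no bound below $1$ was known. We show that the answer is $e^{-1/e}$, for every countable collection. This completes the following table of optimal guarantees.

\begin{center}
\begin{tabular}{l|cc}
 & deterministic & randomized, oblivious adversary\\ \hline
lower density & $1/2$ \ \cite{KW26a} & $1-1/e\approx0.632$ \ \cite{CLSWZ26}\\
upper density & $1/2$ \ \cite{KW25,KW26a} & $e^{-1/e}\approx0.692$ \ (this paper)
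\end{tabular}
\end{center}

Since the whole improvement over $1/2$ is due to the random bits, we can also ask how many of them are needed.

\medskip
\noindent\textbf{Question ($\ast\ast$)}
\begin{quote}
\emph{How much randomness does it take to reach the optimal upper density?}
\end{quote}

We show that any unbounded supply of bits is enough, however slowly it arrives. This reflects a deterministic fact: for every $c<e^{-1/e}$ there is a finite list of deterministic algorithms such that, on every enumeration, one of them has upper density at least $c$.

\subsection{Further Related Work}

Charikar and Pabbaraju \cite{CP25} and Kalavasis, Mehrotra, and Velegkas \cite{KMV25} showed that asking an algorithm to cover essentially all of $K$ is too much in general. Density is a quantitative relaxation of that requirement, and it has since been studied in several variants. Kleinberg and Wei \cite{KW26b,KW26c} test breadth on all long intervals, and they find collections on which no positive guarantee is possible. Ganju, McVoy, Dughmi, and Teng \cite{GMDT26} attach deadlines to the strings. Kleinberg, Mehrotra, Saberi, and Velegkas \cite{KMSV26} bound the algorithm's memory and measure the density of the set it proposes in a single step. Panigrahi, Wei, and Zhang prove limits on upper density for certain uncountable collections \cite{PWZ26a}, and they show that a helpfully chosen enumeration permits density $1$ \cite{PWZ26b}. Our limit has a different source from those in \cite{KW26b,PWZ26a}, since it is already present when the collection contains one language.

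Our algorithm borrows two ideas. The first, from the upper density algorithm of \cite{KW25}, is to follow a sequence of guesses that equals $K$ infinitely often, and to stay with a guess for a long time. The second is the use of random priorities, which comes from Ranking \cite{KVV90} and was applied to language generation in \cite{CLSWZ26}. The new ingredients are the hard enumeration and the argument that compares many prefix lengths at once.

\section{Overview of Results}

We first fix the model, and then state the theorems and describe their proofs.

\subsection{Formal Definition of Generation: Randomness and Speed}

Strings are identified with the positive integers, and $[N]=\{1,\dots,N\}$. A \emph{language} is an infinite set of strings, and $K[N]$ denotes the set of the $N$ smallest strings of a language $K$. For a set of strings $O$, the upper and lower densities of $O$ in $K$ are
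\[
\dup(O,K)=\limsup_{N\to\infty}\frac{|O\cap K[N]|}{N},\qquad
\dlow(O,K)=\liminf_{N\to\infty}\frac{|O\cap K[N]|}{N}.
\]

\begin{dfn}[KM model]
The algorithm knows a countable collection $\coll=\{\lang1,\lang2,\dots\}$ of languages. The adversary chooses $K\in\coll$ and an \emph{enumeration} $E=(w_1,w_2,\dots)$ of $K$, that is, a sequence whose set of terms is $K$. Write $S_t=\{w_1,\dots,w_t\}$. In step $t$ the adversary produces $w_t$, and the algorithm then outputs one string. More generally, an algorithm of \emph{speed} $C$ outputs $C$ strings in each step \cite{KW26b}. The speed is $1$ unless stated otherwise.
\end{dfn}

As in \cite{KW25}, we impose no computability requirements. A deterministic algorithm is a function of the sequence $w_1,\dots,w_t$. A randomized algorithm also depends, measurably, on an infinite sequence of fair random bits. The adversary is oblivious, meaning that $E$ is fixed, or is drawn independently of these bits.

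\begin{dfn}[Validity and the output set]
An algorithm $\ma$ \emph{guarantees validity} if for every $K\in\coll$, every enumeration of $K$, and every outcome of the random bits, its outputs in step $t$ lie in $K\setminus S_t$ for all large $t$. Its \emph{output set} $O(E,\ma)$ consists of the strings $x\in K$ that it outputs in some step $t$ with $x\notin S_t$.
\end{dfn}

If $\ma$ guarantees validity, then $O(E,\ma)$ contains all but finitely many of its outputs, so its densities agree with those in \cite{KW25}. At any moment of the game, we call a string \emph{free} if neither player has produced it. Thus $O(E,\ma)$ is the set of strings of $K$ that the algorithm outputs while they are free.

\subsection{Overview of Results: The Optimal Upper Density}

We begin with the example that limits every algorithm.

\begin{thm}\label{thm:limit}
Let $K$ be any language, and let $w_t$ be chosen uniformly from $K[\lceil et\rceil]\setminus S_{t-1}$ for $t=1,2,\dots$. Then $E=(w_1,w_2,\dots)$ is almost surely an enumeration of $K$, and every randomized algorithm $\ma$ almost surely satisfies
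\[
\dup(O(E,\ma),K)\le e^{-1/e}.
\]
In particular, for each $\ma$ there is a fixed enumeration of $K$ on which this bound holds almost surely.
\end{thm}

The algorithm in this theorem may know $K$, and it need not guarantee validity. Our main theorem shows that the example is the worst possible one.

\begin{thm}\label{thm:main}
For every countable collection $\coll$ there is a randomized algorithm $\ma$ that guarantees validity and has the following property. For every $K\in\coll$ and every fixed enumeration $E$ of $K$, almost surely
\[
\dup(O(E,\ma),K)\ge e^{-1/e}.
\]
Moreover, given any nonnegative, nondecreasing, unbounded function $\rho$, we can choose $\ma$ so that it reads at most $\rho(t)$ random bits during the first $t$ steps, for all $t$.
\end{thm}

The two theorems answer Question ($\ast$). The constant is the same whether we ask for a guarantee with probability one, with positive probability, or on the expected upper density. It also does not improve if we allow infinitely many invalid outputs, a relaxation raised at the end of \cite{KW25}. Theorem~\ref{thm:main} concerns upper density only, and we claim no lower density guarantee for its algorithm.

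\subsection{Overview of Results: Deterministic Teams and Higher Speed}

The function $\rho$ in Theorem~\ref{thm:main} cannot be bounded. If it were, the adversary could guess all the bits and play the strategy of Section~\ref{sec:race}, forcing upper density at most $1/2$ with positive probability. A bounded number of bits does, however, give a positive chance of coming close to the optimum. We state this in terms of a team of deterministic algorithms. The members of the team are run separately, and their outputs are not pooled.

\begin{thm}\label{thm:team}
For every $c<e^{-1/e}$ there is an integer $m$ with the following property. Every countable collection $\coll$ has deterministic algorithms $\ma_1,\dots,\ma_m$ that guarantee validity, such that
\[
\max_{i\le m}\ \dup(O(E,\ma_i),K)\ge c
\]
for every $K\in\coll$ and every enumeration $E$ of $K$. On the other hand, for every language $K$ and every countable family of deterministic algorithms, some enumeration of $K$ holds all of them to upper density at most $e^{-1/e}$.
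\end{thm}

The same arguments give the exact answer at every speed.

\begin{thm}\label{thm:speed}
For every integer $C\ge1$, Theorems~\ref{thm:limit}, \ref{thm:main}, and \ref{thm:team} hold for algorithms of speed $C$, with $e^{-1/e}$ replaced by $e^{-1/(eC)}$ and with $\lceil et\rceil$ replaced by $\lceil eCt\rceil$.
\end{thm}

\paragraph{Proof idea and a geometric point of view.}
In Theorem~\ref{thm:limit}, a string becomes less likely to survive the longer it has been among the first $\lceil et\rceil$ strings. We give each surviving string a weight equal to the reciprocal of its survival probability. The total weight of a prefix is then a martingale, and it acts as a budget. Later outputs cost the algorithm more, and the budget of $K[N]$ runs out after about $e^{-1/e}N$ outputs.

The algorithm of Theorem~\ref{thm:main} is simple. It cuts a long prefix of its guessed language into a constant number of equal blocks, shuffles the blocks, and works through them in that order. Because the number of orders is constant, and the experiment can be repeated, it is enough to show that \emph{some} order does well on \emph{some} prefix.

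To find such an order, we give each block a random height in $[0,1]$ and let the algorithm clear a growing sequence of rectangles in the plane of positions and heights. Consider the region formed by the corners of those rectangles that cannot keep the algorithm supplied with free strings for $k$ units of time, however they are grown. If every order does badly on every prefix, this region contains all points up to position $k/c$, for some $c<e^{-1/e}$. Its area in logarithmic coordinates is then at least $\ln k$. But we show that so far to the right, the adversary has too few moves to make the area grow that quickly.

\medskip
For the rest of the paper we fix the speed $C$ and write
\[
\tau=e^{-1/(eC)}.
\]
We prove each theorem at speed $C$, which establishes Theorem~\ref{thm:speed} as well. A reader interested in the standard model can take $C=1$ throughout.

\section{An Enumeration that Defends Every Prefix}\label{sec:limit}

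In this section we prove Theorem~\ref{thm:limit}. Outputs outside $K$ play no role, so we rename the strings of $K$ as $1,2,3,\dots$ in increasing order. Put
\[
\gamma=eC,\qquad \alpha=\frac1{\gamma-1},\qquad\text{so that}\qquad \tau=e^{-\alpha/(\alpha+1)}.
\]
We call $[\lceil\gamma t\rceil]$ the \emph{window} at step $t$. The adversary chooses $w_t$ uniformly from the strings in the window that it has not yet listed. There are exactly $m_t=\lceil\gamma t\rceil-t+1\ge3$ of them. A string $x$ lies in the window at step $t$ if and only if $t>d_x$, where $d_x=\lfloor(x-1)/\gamma\rfloor$.

Define an increasing function $\varphi$ by $\varphi(0)=1$ and
\[
\varphi(t)=\prod_{j=1}^t\Bigl(1-\frac1{m_j}\Bigr)^{-1}.
\]
Since $-\ln(1-1/m_j)=\alpha/j+O(j^{-2})$, there is a constant $\kappa>0$ with
\begin{equation}\label{eq:phi}
\varphi(t)=(\kappa+o(1))\,t^{\alpha}.
\end{equation}
For $t\ge d_x$ we have $\Pr[x\notin S_t]=\varphi(d_x)/\varphi(t)$, which tends to $0$. Hence $E$ is almost surely an enumeration of $K$.

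Fix an algorithm $\ma$ and an integer $N$. At the end of step $t\ge0$, we give each $x\in[N]$ the weight
\[
\begin{cases}
\varphi(\max(t,d_x)) & \text{if $x$ is still free,}\\
\varphi(\max(t',d_x)) & \text{if the algorithm produced $x$ first, in step $t'\le t$,}\\
0 & \text{if the adversary produced $x$ first.}
\end{cases}
\]
Let $W^N_t$ be the sum of these weights.

\begin{claim}\label{claim:mart}
The sequence $W^N_0,W^N_1,\dots$ is a martingale, and $|W^N_t-W^N_{t-1}|\le\varphi(t)$.
\end{claim}

\begin{proof}
Condition on the algorithm's random bits and on $w_1,\dots,w_{t-1}$. Let $F$ be the set of strings $x\in[N]$ that are free at the end of step $t-1$ and have $d_x<t$. No weight outside $F$ changes in step $t$. Each string of $F$ has weight $\varphi(t-1)$ before the step. After the step it has weight $0$ if it equals $w_t$, and otherwise it has weight $\varphi(t)$, whether or not the algorithm outputs it. Therefore
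\[
W^N_t-W^N_{t-1}=|F|\bigl(\varphi(t)-\varphi(t-1)\bigr)-\varphi(t)\,\mathbf 1[w_t\in F]
=\varphi(t)\Bigl(\frac{|F|}{m_t}-\mathbf 1[w_t\in F]\Bigr).
\]
Every string of $F$ is one of the adversary's $m_t$ choices, so $w_t\in F$ has conditional probability $|F|/m_t$. Both assertions follow.
\end{proof}

\begin{claim}\label{claim:cost}
If $|O(E,\ma)\cap[N]|=r$, then $W^N_N\ge\sum_{j=1}^r\varphi(\lceil j/C\rceil)$.
\end{claim}

\begin{proof}
List these $r$ strings in the order in which the algorithm first outputs them. The $j$-th is output no earlier than step $\lceil j/C\rceil$. If it is output by step $N$, its weight at the end of step $N$ is therefore at least $\varphi(\lceil j/C\rceil)$. Otherwise it is still free at that time, and its weight is at least $\varphi(N)\ge\varphi(\lceil j/C\rceil)$, since $j\le N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Azuma's inequality \cite{Azu67} states that a martingale with increments bounded by $\Delta$ rises by $u$ or more in $N$ steps with probability at most $\exp(-u^2/(2N\Delta^2))$. By Claim~\ref{claim:mart},
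\[
\Pr\bigl[W^N_N\ge W^N_0+N^{2/3}\varphi(N)\bigr]\le\exp(-N^{1/3}/2).
\]
These probabilities have a finite sum. By the Borel--Cantelli lemma and \eqref{eq:phi}, almost surely, for all large $N$,
\[
W^N_N\le\sum_{x=1}^N\varphi(d_x)+N^{2/3}\varphi(N)=\frac{\kappa+o(1)}{\alpha+1}\,(eC)^{-\alpha}N^{\alpha+1}.
\]
Consider an outcome for which this holds, and suppose that $|O(E,\ma)\cap[N]|\ge cN$ for some $c>0$ and infinitely many $N$. Along these $N$, Claim~\ref{claim:cost} and \eqref{eq:phi} give
\[
W^N_N\ge\frac{\kappa+o(1)}{\alpha+1}\,C^{-\alpha}(cN)^{\alpha+1}.
\]
Comparing the two bounds gives $c^{\alpha+1}\le e^{-\alpha}$, that is, $c\le\tau$. So the upper density is almost surely at most $\tau$. By Fubini's theorem, almost every $E$ is a fixed enumeration on which the bound holds with probability one over the algorithm's bits.
\end{proof}

\section{Upper Density Guarantee for a Known Language}\label{sec:known}

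We now turn to the algorithm. This section analyzes its basic subroutine, which works inside one given language. Section~\ref{sec:valid} explains how that language is chosen.

\begin{dfn}[Trial]
A \emph{trial} is specified by a language $H$, positive integers $q$ and $T$, and an ordering $\pi$ of $[q]$. Suppose it begins after step $t_0\ge0$, and put $n=(C+1)(t_0+1)$, so that fewer than $n$ strings have been produced so far. Cut $H[qCn]$ into consecutive \emph{blocks} $I_1,\dots,I_q$ of $Cn$ strings each. The trial lasts $Tn$ steps. For each output, the algorithm finds the first block in the order $\pi$ that contains a free string, and outputs the smallest such string. If no block contains one, it outputs the smallest free string of $H$.
\end{dfn}

Every output of a trial is a free string of $H$. Our goal is the following statement, in which the essential point is that $q$ does not depend on $n$.

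\begin{prop}\label{prop:trial}
For every $c\in(0,\tau)$ there are positive integers $q=q(c)$ and $T=T(c)$ with the following property. Fix $H$, $t_0$, and the strings that the adversary produces in steps $t_0+1,\dots,t_0+Tn$. Then there are an ordering $\pi$ of $[q]$ and an integer $N\ge n$ such that, whatever happened in the first $t_0$ steps, the trial outputs at least $cN$ strings of $H[N]$.
\end{prop}

We start with examples in Section~\ref{sec:examples}. We then set up a continuous version of the problem in Section~\ref{sec:setup}, solve it in Sections~\ref{sec:area} and~\ref{sec:stair}, and return to trials in Section~\ref{sec:round}.

\subsection{Motivating examples}\label{sec:examples}

These examples are informal, and no proof depends on them. In each one $C=1$, the language is the set of all positive integers, and the algorithm wants a large part of $[N]$.

\begin{example}[Sweeping]
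Suppose the adversary begins with $1,3,5,7,\dots$. An algorithm that sweeps from left to right, always taking the smallest free string, gets only the even numbers. This is half of $[N]$.
\end{example}

\begin{example}[Sampling]
Suppose the algorithm examines $[N]$ in random order and outputs the strings it finds free. If the adversary spends all its early moves inside $[N]$, a string examined at step $t$ is free with probability about $1-t/N$. The examined fraction of $[N]$ then grows at rate about $1/(N-t)$, and it reaches $1$ at $t\approx(1-1/e)N$.
\end{example}

\begin{example}[Sweeping a sample]\label{ex:mix}
Return to the adversary $1,3,5,7,\dots$. Give each string an independent uniform height in $[0,1]$, and sweep only through the strings of height at most $z$, where $z$ is slightly below $1/2$. This sweep moves faster than the adversary, so it collects nearly $zN$ strings of $[N]$. The algorithm can then go back for the even numbers of greater height, and it finishes with nearly $3N/4$ strings.
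\end{example}

In Example~\ref{ex:mix}, the algorithm clears a rectangle in the plane of positions and heights, first increasing its width and then its height. In general we let the rectangle grow in an arbitrary way.

\subsection{Setup: A geometric point of view}\label{sec:setup}

Divide time into stages of equal length, and take as the unit of mass the number of strings the algorithm outputs in one stage. Think of $D_k(x)$ as the mass of the strings up to position $x$ that the adversary lists during the first $k$ stages. The following definition keeps the properties of these functions that we need.

\begin{dfn}[Profile]
A function $D$ on $[0,\infty)$ is \emph{admissible} if it is continuous and piecewise linear with finitely many pieces, its slopes lie in $[0,1]$, and $D(0)=0$. A \emph{profile} of length $\ell$ is a sequence $D_1,\dots,D_\ell$ of admissible functions with $D_k\le k/C$ for each $k$. We write $V_k(x)=x-D_k(x)$.
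\end{dfn}

Each $V_k$ is nonnegative and nondecreasing. A point $(x,z)$ of the strip $Q=[0,\infty)\times[0,1]$ stands for the rectangle $[0,x]\times[0,z]$, and we order points coordinatewise. If heights are assigned at random, the expected mass in this rectangle that the adversary leaves alone for $k$ stages is $zV_k(x)$.

\begin{dfn}[Staircase]
Given a profile of length $\ell$, a \emph{staircase} of length $k\in[\ell]$ is a sequence $(0,0)=(x_0,z_0)\le(x_1,z_1)\le\dots\le(x_k,z_k)$ of points of $Q$ such that
\begin{equation}\label{eq:stair}
z_jV_j(x_j)-z_{j-1}V_j(x_{j-1})\ge1\qquad\text{for } j=1,\dots,k.
\end{equation}
We say that it \emph{ends} at $(x_k,z_k)$.
\end{dfn}

Condition \eqref{eq:stair} says that the part of the rectangle added in stage $j$ holds enough unlisted strings to last through that stage. A staircase of length $k$ ending at $(k/c,1)$ is therefore a plan for collecting mass $k$ from a prefix of mass $k/c$.

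\begin{prop}\label{prop:stair}
For every $c\in(0,\tau)$ there is an integer $\ell$ such that every profile of length $\ell$ has, for some $k\in[\ell]$, a staircase of length $k$ ending at $(k/c,1)$.
\end{prop}

\subsection{An area inequality}\label{sec:area}

The next lemma is the heart of the proof, and it is where the constant $\tau$ enters. It will bound the set of points at which a staircase of length $k-1$ ends but no staircase of length $k$ does.

\begin{lem}\label{lem:area}
Let $s>0$ and $a=s/\tau$. Let $D$ be admissible with $D\le s/C$, and put $V(x)=x-D(x)$. Suppose that $G\subseteq(a,\infty)\times[1/e,1]$ is a Borel set such that
\[
z'V(x')-zV(x)\le1\qquad\text{whenever $(x,z)\le(x',z')$ both lie in $G$.}
\]
Then
\[
\iint_G\frac{dx\,dz}{xz}\le\frac1s.
\]
\end{lem}

The hypothesis says that $G$ is close to an antichain. As in the easy direction of Dilworth's theorem \cite{Dil50}, we bound its size by covering the strip with chains. The chains will be the graphs of constant multiples of the following function.

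\begin{claim}\label{claim:f}
In the setting of Lemma~\ref{lem:area}, there is a continuous function $f$ on $(a,\infty)$ such that
\begin{itemize}
\item[(i)] $0<f(x)\le 1/(es)$ for all $x>a$;
\item[(ii)] $f$ is nondecreasing; and
\item[(iii)] $f(x)V(x)-\ln x$ is nondecreasing.
\end{itemize}
\end{claim}

\begin{proof}
Since $a>s\ge s/C$, the function $V$ is positive on $[a,\infty)$. The function $x\ln(x/a)$ is smaller than $V(x)$ at $x=a$, and it is at least $V(x)$ at $x=ea$. Let $b>a$ be the first point with $b\ln(b/a)=V(b)$. Define
\[
f(x)=
\begin{cases}
\dfrac{\ln(x/a)}{V(x)} & \text{if } a<x\le b,\\[3ex]
\dfrac{\ln\bigl((V(b)+D(x))/a\bigr)}{V(b)} & \text{if } x\ge b.
\end{cases}
\]
Both expressions equal $1/b$ at $x=b$. So $f$ is continuous and piecewise smooth, and we can check (ii) and (iii) by differentiating away from finitely many points.

On $(a,b)$ we have $x\ln(x/a)\le V(x)$ and $V'\le1$. Hence
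\[
f'(x)=\frac{V(x)/x-V'(x)\ln(x/a)}{V(x)^2}\ge0,
\]
while $f(x)V(x)-\ln x$ is constant. On $(b,\infty)$ we have $V(b)\le V(x)$, and so $V(b)+D(x)\le x$. Hence
\[
f'(x)=\frac{D'(x)}{V(b)\,\bigl(V(b)+D(x)\bigr)}\ge\frac{D'(x)}{xV(x)}\ge0.
\]
In particular $f(x)\ge1/b\ge1/x$ on this interval, and so
\[
(fV)'(x)=f'(x)V(x)+f(x)V'(x)\ge\frac{D'(x)+V'(x)}{x}=\frac1x.
\]
This proves (ii) and (iii). It also shows that $f$ is positive, since it is positive on $(a,b]$.

For the upper bound in (i), note that in both cases $f(x)=y^{-1}\ln\bigl((y+D(x))/a\bigr)$, where $y=V(\min(x,b))>0$. We use $D\le s/C$, the identity $\ln a=\ln s+1/(eC)$, and the inequality $\ln u\le u/e$. They give
\[
\ln\frac{y+D(x)}{a}\le\ln\frac{y+s/C}{s}-\frac1{eC}\le\frac{y+s/C}{es}-\frac1{eC}=\frac{y}{es}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:area}]
For $\lambda>0$, let
\[
G_\lambda=\{x>a:(x,f(x)/\lambda)\in G\}.
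\]
Every point of $G$ has height at least $1/e$. So by (i), the set $G_\lambda$ is empty when $\lambda>1/s$.

Take $x<x'$ in $G_\lambda$, and put $z=f(x)/\lambda$ and $z'=f(x')/\lambda$. By (ii) we have $(x,z)\le(x',z')$. By (iii) and the hypothesis on $G$,
\[
\ln x'-\ln x\le f(x')V(x')-f(x)V(x)=\lambda\bigl(z'V(x')-zV(x)\bigr)\le\lambda.
\]
It follows that $\int_{G_\lambda}dx/x\le\lambda$.

For fixed $x$, the substitution $z=f(x)/\lambda$ carries the measure $dz/z$ to $d\lambda/\lambda$. Exchanging the order of integration, we obtain
\[
\iint_G\frac{dx\,dz}{xz}=\int_0^{1/s}\Bigl(\int_{G_\lambda}\frac{dx}{x}\Bigr)\frac{d\lambda}{\lambda}\le\frac1s.\qedhere
\]
\end{proof}

\subsection{Finding a staircase}\label{sec:stair}

\begin{proof}[Proof of Proposition~\ref{prop:stair}]
Put $\theta=\tau/c>1$. Choose an integer $k_0\ge2$ such that $\theta(k-1)\ge k$ for all $k>k_0$. Then choose an integer $\ell>k_0$ with
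\begin{equation}\label{eq:ell}
(1-1/\theta)\ln\ell>\ln\bigl(k_0(k_0+3)\bigr).
\end{equation}
Fix a profile of length $\ell$. For $k\in[\ell]$, let $B_k$ be the set of points of $Q$ at which no staircase of length $k$ ends.

We record three properties of these sets. First, the last point of a staircase can be replaced by any larger point, because $zV_k(x)$ is nondecreasing in both coordinates. So $B_k$ is closed downward. Second, if a staircase of length $k\ge2$ ends at $p$, then a staircase of length $k-1$ ends at a point below $p$, and hence one ends at $p$. So $B_{k-1}\subseteq B_k$. Third, the staircases of length $k$ that end in a given compact set form a compact set. So $Q\setminus B_k$ is closed, and $B_k$ is Borel.

For a Borel set $B\subseteq Q$, define its \emph{area} to be
\[
\nu(B)=\iint_{B\cap([1,\infty)\times[1/e,1])}\frac{dx\,dz}{xz}.
\]
Thus $\nu([0,X]\times[0,1])=\ln X$ for $X\ge1$.

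Suppose for a contradiction that $(k/c,1)\in B_k$ for every $k\in[\ell]$. Then
\begin{equation}\label{eq:contain}
[0,k/c]\times[0,1]\subseteq B_k\qquad\text{for all }k\in[\ell],
\end{equation}
and in particular $\nu(B_\ell)\ge\ln\ell$. We now bound $\nu(B_\ell)$ from above.

\paragraph{The initial area.}
Let $x_j=j(k_0+3)$ and $z_j=1/e$ for $j=1,\dots,k_0$. Since $0\le D_j\le k_0$, we have $V_j(x_j)-V_j(x_{j-1})\ge3>e$. So these points, preceded by $(0,0)$, form a staircase. Consequently $B_{k_0}$ has no point with $x\ge k_0(k_0+3)$ and $z\ge1/e$, and
\[
\nu(B_{k_0})\le\ln\bigl(k_0(k_0+3)\bigr).
\]

\paragraph{The growth in one stage.}
Let $k_0<k\le\ell$, and let $G$ be the part of $B_k\setminus B_{k-1}$ in $[1,\infty)\times[1/e,1]$. We apply Lemma~\ref{lem:area} with $D=D_k$ and $s=\theta(k-1)$. We have $D_k\le k/C\le s/C$. Also $a=s/\tau=(k-1)/c$, so \eqref{eq:contain} for $k-1$ shows that $G\subseteq(a,\infty)\times[1/e,1]$.

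Finally, let $(x,z)\le(x',z')$ lie in $G$. A staircase of length $k-1$ ends at $(x,z)$. Appending $(x',z')$ cannot give a staircase, because $(x',z')\in B_k$. Hence $z'V_k(x')-zV_k(x)<1$. The lemma therefore applies, and it gives
\[
\nu(B_k)-\nu(B_{k-1})\le\frac1{\theta(k-1)}.
\]

Adding up these bounds, and using $k_0\ge2$, we get
\[
\ln\ell\le\nu(B_\ell)\le\ln\bigl(k_0(k_0+3)\bigr)+\frac1\theta\sum_{j=k_0}^{\ell-1}\frac1j\le\ln\bigl(k_0(k_0+3)\bigr)+\frac{\ln\ell}{\theta}.
\]
This contradicts \eqref{eq:ell}.
\end{proof}

\subsection{From a staircase to an ordering of the blocks}\label{sec:round}

It remains to turn a staircase into an ordering. We assign heights to whole blocks, and these heights are used only in the analysis.

\begin{proof}[Proof of Proposition~\ref{prop:trial}]
Choose $c'\in(c,\tau)$, and let $\ell$ be given by Proposition~\ref{prop:stair} for $c'$. For a positive integer $h$, put
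\[
q=\lceil\ell h/c'\rceil,\qquad T=\ell h,\qquad \delta=\frac{\ell\,(2+\sqrt q)}{h}.
\]
Since $\delta\to0$ as $h\to\infty$, we can fix $h$ so that $(1-\delta)c'\ge c$. These choices depend only on $c$ and $C$.

Divide the trial into $\ell$ stages of $hn$ steps each. One \emph{unit} of mass is $hCn$ strings. So the algorithm outputs one unit per stage, each block has mass $1/h$, and the strings produced before the trial have mass less than $1/h$.

\paragraph{The profile.}
Let $\sigma_{k,i}$ be the fraction of the block $I_i$ that the adversary does not list during the first $k$ stages of the trial. Let $D_k$ be the admissible function with slope $1-\sigma_{k,i}$ on $[(i-1)/h,\,i/h]$ for $i\in[q]$, and with slope $0$ beyond $q/h$. The adversary lists at most $khn$ strings in $k$ stages, so $D_k\le k/C$. Hence $D_1,\dots,D_\ell$ is a profile, and
\[
V_k(r/h)=\frac1h\sum_{i=1}^{r}\sigma_{k,i}\qquad\text{for } r=0,1,\dots,q.
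\]
This profile depends only on $H$, $t_0$, and the adversary's strings during the trial. By Proposition~\ref{prop:stair}, for some $k\in[\ell]$ it has a staircase $(x_0,z_0)\le\dots\le(x_k,z_k)=(k/c',1)$. Note that $hx_k\le q$.

\paragraph{The ordering.}
Let $u_1,\dots,u_q$ be independent and uniform in $[0,1]$, and define
\[
R_j=\{i\in[q]: i\le hx_j\text{ and }u_i\le z_j\}\qquad\text{for } j=0,\dots,k.
\]
Then $\emptyset=R_0\subseteq R_1\subseteq\dots\subseteq R_k$. For $j\in[k]$, put
\[
Y_j=\frac1h\sum_{i\in R_j\setminus R_{j-1}}\sigma_{j,i}.
\]
The slopes of $V_j$ lie in $[0,1]$, so \eqref{eq:stair} gives
\[
\Ex Y_j=z_jV_j\Bigl(\frac{\lfloor hx_j\rfloor}{h}\Bigr)-z_{j-1}V_j\Bigl(\frac{\lfloor hx_{j-1}\rfloor}{h}\Bigr)\ge1-\frac1h.
\]
Moreover, $Y_j$ is a sum of $q$ independent variables with values in $[0,1/h]$, so its standard deviation is at most $\sqrt q/h$. The \emph{shortfall} $\eta_j=\max(0,\,1+1/h-Y_j)$ therefore satisfies
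\[
\Ex\eta_j\le\frac2h+\Ex|Y_j-\Ex Y_j|\le\frac{2+\sqrt q}{h}.
\]
So we can fix values of $u_1,\dots,u_q$ for which $\eta_1+\dots+\eta_k\le\delta$. Let $\pi$ be any ordering that lists $R_1$ first, then $R_2\setminus R_1$, and so on, with the indices outside $R_k$ last.

\paragraph{Counting the outputs.}
Run the trial with this ordering, after an arbitrary history. Let $J_j$ be the union of the blocks with indices in $R_j$. Let $g_j$ be the mass of the strings of $J_j$ that the algorithm outputs during the trial, so that $g_0=0$. We claim that
\begin{equation}\label{eq:rec}
g_j\ge\min\bigl(j,\ g_{j-1}+Y_j-1/h\bigr)\qquad\text{for } j\in[k].
\end{equation}
If every output in the first $j$ stages lies in $J_j$, then $g_j\ge j$. Otherwise, since $R_j$ is an initial segment of $\pi$, there is a moment in the first $j$ stages at which $J_j$ has no free string. Consider the strings of $J_j\setminus J_{j-1}$ that the adversary does not list during these stages. Their mass is $Y_j$, and each of them was either produced before the trial or output by the algorithm during it. Hence $g_j-g_{j-1}\ge Y_j-1/h$, which proves \eqref{eq:rec}.

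Since $Y_j-1/h\ge1-\eta_j$ and $\eta_j\ge0$, induction using \eqref{eq:rec} gives $g_j\ge j-(\eta_1+\dots+\eta_j)$. In particular,
\[
g_k\ge k-\delta\ge(1-\delta)k.
\]
Put $N=\lfloor hk/c'\rfloor\,Cn$. Then $N\ge n$, the set $J_k$ is contained in $H[N]$, and $H[N]$ has mass at most $k/c'$. So the trial outputs at least a fraction $(1-\delta)c'\ge c$ of $H[N]$. Neither $\pi$ nor $N$ depends on what happened in the first $t_0$ steps.
\end{proof}

\section{Breadth with Validity for Every Countable Collection}\label{sec:valid}

We now remove the assumption that the language is known. The only fact we need about learning is the following theorem of Kleinberg and Wei.

\begin{thm}[{\cite[Theorem 2.1]{KW25}}]\label{thm:acc}
For every countable collection $\coll$ there is a deterministic algorithm $\Acc$ that maps $w_1,\dots,w_j$ to a language $H_j\in\coll$ and has the following property. For every $K\in\coll$ and every enumeration of $K$, we have $H_j\subseteq K$ for all large $j$, and $H_j=K$ for infinitely many $j$.
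\end{thm}

We replay these guesses slowly. Our algorithms run in \emph{epochs}, each of finite positive length, and throughout epoch $j$ they output only free strings of $H_j$. Epoch $j$ begins at step $j$ or later, so $H_j$ is available when it is first needed. Any algorithm of this form guarantees validity, because $H_j\subseteq K$ in all but finitely many epochs.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix positive numbers $c_1<c_2<\cdots$ that tend to $\tau$. Let $q_j=q(c_j)$ and $T_j=T(c_j)$ be given by Proposition~\ref{prop:trial}.

Epoch $j$ consists of $2j\cdot q_j!$ trials, each with language $H_j$ and parameters $q_j$ and $T_j$. For each trial the algorithm reads $\lceil\log_2 q_j!\rceil$ new bits, and it converts them to an ordering of $[q_j]$ by a fixed surjection. Every ordering then has probability at least $1/(2\,q_j!)$. Before each trial the algorithm waits, outputting the smallest free strings of $H_j$, until $\rho(t)$ is large enough to allow the new bits. The wait is finite because $\rho$ is unbounded. This algorithm guarantees validity and respects the bound on random bits.

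Fix $K\in\coll$ and an enumeration $E$ of $K$. The languages $H_j$ and the starting times of the trials do not depend on the random bits. So Proposition~\ref{prop:trial} assigns to each trial an ordering that is determined by $E$ alone. Call the trial \emph{successful} if the algorithm draws that ordering. The probability that epoch $j$ has no successful trial is at most
\[
\Bigl(1-\frac1{2\,q_j!}\Bigr)^{2j\cdot q_j!}\le e^{-j}.
\]
By the Borel--Cantelli lemma, almost surely all but finitely many epochs contain a successful trial.

By Theorem~\ref{thm:acc}, infinitely many of these epochs have $H_j=K$. For each such $j$, a successful trial provides an integer $N_j$ with
\[
|O(E,\ma)\cap K[N_j]|\ge c_jN_j.
\]
The trial begins after a step $t_0\ge j-1$, so $N_j\ge n\ge j$. Since $c_j\to\tau$, we conclude that $\dup(O(E,\ma),K)\ge\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:team}]
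We may assume that $c>0$. Let $q=q(c)$, $T=T(c)$, and $m=q!$. For each ordering $\pi$ of $[q]$, let $\ma_\pi$ be the deterministic algorithm whose $j$-th epoch is a single trial with language $H_j$, parameters $q$ and $T$, and ordering $\pi$. Each $\ma_\pi$ guarantees validity, and all of them start their trials at the same times.

Fix $K\in\coll$ and an enumeration $E$ of $K$. For each of the infinitely many $j$ with $H_j=K$, Proposition~\ref{prop:trial} gives an ordering $\pi_j$ and an integer $N_j\ge j$ that work after any history. In particular, $\ma_{\pi_j}$ outputs at least $cN_j$ strings of $K[N_j]$ while they are free. Some ordering $\pi$ occurs as $\pi_j$ infinitely often, and then $\dup(O(E,\ma_\pi),K)\ge c$.

For the second assertion, apply Theorem~\ref{thm:limit} to each member of the family. A countable intersection of events of probability one has probability one, so almost every enumeration from that theorem works for all members at once.
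\end{proof}

\section{Concluding Remarks and Open Questions}

We have shown that randomization improves the upper density guarantee of \cite{KW25} from $1/2$ to $e^{-1/e}$ against an oblivious adversary, and no further. The value is the same for every countable collection. Together with \cite{CLSWZ26}, this shows that the two density measures, which have the same optimum for deterministic algorithms, have different optima for randomized ones.

The most immediate open question is whether the two optima are compatible. Our algorithm may spend very long epochs inside sparse subsets of $K$, and each trial gambles on one ordering. Can a single algorithm guarantee both lower density $1-1/e$ and upper density $e^{-1/e}$? If not, which pairs of values can be guaranteed?

A second question concerns the order of limit and expectation. In Theorem~\ref{thm:main}, the good prefixes depend on the random bits. One could ask instead for a large value of $\limsup_N\Ex|O(E,\ma)\cap K[N]|/N$. Theorem~\ref{thm:limit} and Fatou's lemma show that no algorithm can guarantee more than $e^{-1/e}$ for this quantity, but our algorithm does not show that this is attainable.

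Finally, the teams in Theorem~\ref{thm:team} are very large. To come within $\varepsilon$ of the optimum, our proof uses all orderings of $\exp(O(\varepsilon^{-1}\log\varepsilon^{-1}))$ blocks. It would be interesting to find the best guarantee for a team of $m$ deterministic algorithms, even for $m=2$, and to decide whether some finite team attains $e^{-1/e}$ exactly.

\end{document}
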